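\documentclass[a4paper]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\TV}{TV}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\tF}{\widetilde F}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sym}{\mathbin{\triangle}}

\title{Isotropic total variation denoising on directed nearest-neighbour graphs in dimensions three to seven}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimizer of the Rudin-Osher-Fatemi (ROF) model on a graph has a universal minimality property. The isotropic model in the continuum shares this property, but its usual discretization does not, while the usual graph discretizations converge to anisotropic models. We show that in dimensions $3\le d\le 7$ universal minimality and isotropy can be combined with almost no loss of accuracy. For every $\gamma>0$ we construct nonnegative weights on the directed nearest-neighbour edges of the voxel grid of mesh size $h$ in the unit cube. They depend on $h$, but not on the datum or the regularization parameter. For every bounded datum and every fixed parameter, the graph ROF minimizer is within $O(h^{1/2-\gamma})$ of the isotropic ROF minimizer in $L^2$. The exponent $1/2$ cannot be improved, and no regularity of dual solutions is assumed. The result follows from a two-sided comparison of graph cuts and Euclidean perimeter with error $O(h^{1-\gamma})$.
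\end{abstract}

\section{Introduction}
Total variation denoising of an image $f$ on $\Omega=(0,1)^d$ consists in finding the minimizer $u_\alpha$ of the ROF functional \cite{ROF}
\begin{equation}\label{eq:rof}
\frac12\|f-u\|_{L^2(\Omega)}^2+\alpha\TV(u),\qquad \TV(u)=\int_\Omega|Du|.
\end{equation}
Kirisits, Setterqvist and Scherzer \cite{KSS} studied the analogue of \eqref{eq:rof} on a graph. Using the invariant $\varphi$-minimal sets of \cite{KrS}, they proved that its solution is \emph{universally minimal}: like the taut string, it minimizes $\sum_p\varphi(u(p))$ over a neighbourhood of the datum for all convex $\varphi$ at once. They observed that the standard discrete isotropic total variation lacks this property, although the continuous model \eqref{eq:rof} has it. This raises the question of how accurately \eqref{eq:rof} can be approximated by a graph model. Such a model can also be solved exactly by graph cuts \cite{CD}.

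The unweighted Cartesian graph approximates the $\ell^1$-anisotropic model instead, see \cite{KS}. Larger neighbourhoods reduce the anisotropy \cite{BK}, but Chambolle and Kreutz \cite{CK} showed that fixed periodic weights of finite range, directed or not, always have a crystalline limit. Isotropic limits can be obtained with growing periods \cite{BrK} or on random lattices \cite{ACR}. These are $\Gamma$-convergence results without rates. Quantitative results are available for shortest paths \cite{BI,Cai}, but paths are dual to cuts only in the plane. Outside the class of graph models, the standard $L^2$ error bound for bounded data is of order $h^{1/4}$ \cite[Chap.~10]{Bar}. The order $h^{1/2}$ has been obtained when the dual problem has a Lipschitz solution \cite{CP,CC}, an assumption which can fail \cite{BTW}.

In this article we keep the Cartesian graph, with six neighbours per voxel if $d=3$, and only choose its weights. As in \cite{CK}, the two directions of an edge may have different weights:
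\begin{equation}\label{eq:J}
J_w(u)=\sum_{(p,q)}w(p,q)\,\big(u(p)-u(q)\big)_+ .
\end{equation}
Our first result, Theorem \ref{thm:cuts}, provides for $3\le d\le7$ and every $\gamma>0$ weights whose cuts reproduce the Euclidean perimeter up to an error $O(h^{1-\gamma})$, when changes of the set are charged in proportion to their volume. From it we deduce in Theorem \ref{thm:rof} that the graph ROF minimizer $u^h_\alpha$ satisfies
\[
\|u_\alpha-u_\alpha^h\|_{L^2(\Omega)}^2\le C h^{1-\gamma}
\]
for all bounded $f$, where $C$ depends only on $d,\gamma,\alpha$ and $\|f\|_\infty$. The minimal values in the universal minimality property converge at the rate $h^{1-\gamma}$ too. No approximation by voxel functions can have squared error $o(h)$ uniformly over bounded data.

The construction hides a phase field of width $\sqrt h$ inside the grid. It rests on three observations.
\begin{itemize}
\item A smooth phase field hardly notices a lattice which is slightly finer than its width, since the trapezoidal rule is accurate to all orders.
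\item Its values are needed only to precision $\sqrt h$, since rounding changes the energy to second order. One value then takes $h^{-1/2}$ binary vertices, and one interaction takes about $h^{-1}$ edges.
\item For $d\ge3$ these edges fit into a thin part of a cube of side $\sqrt h$, which contains $h^{-d/2}$ voxels.
\end{itemize}
A cascade of narrower and weaker phase fields passes the interface on to the remaining voxels.

Several ingredients are borrowed. The energy is a nonlocal phase field energy as in \cite{AB}, encoded by Ishikawa's construction \cite{Ish} and wired in the spirit of \cite{KB}. The lower bound uses a calibration by a field of approximate solutions, compare \cite{CEF}, and a deficit resembling the relative entropy of \cite{FLS}. Replacing a set by a regular penalized minimizer is an idea of \cite{CL}. A pigeonhole argument in the penalty parameter then allows us to avoid any regularity theory for discrete minimizers.

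The article has the following structure. Section \ref{sec:setting} fixes the setting and Section \ref{sec:construction} constructs the weights. Section \ref{sec:perimeter} compares cuts with perimeter, and Section \ref{sec:rof} compares the two ROF minimizers. Two computations for smooth sets are deferred to the appendix.

\section{Total variation on the voxel graph}\label{sec:setting}
Let $h=1/n$. We divide $\Omega$ into $n^d$ cubes of side $h$, called voxels, and let $E$ be the set of ordered pairs of voxels sharing a face. A \emph{voxel function} is a function on $\Omega$ which is constant on each voxel, and a \emph{voxel set} is a union of voxels. Given $w:E\to[0,\infty)$, define $J_w$ by \eqref{eq:J}. We write $P(S;\Omega)=\TV(\chi_S)$.

\begin{definition}
The \emph{graph ROF minimizer} $u^h_\alpha$ is the voxel function minimizing $\frac12\|f-u\|_{L^2(\Omega)}^2+\alpha J_w(u)$.
\end{definition}

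The following facts are standard.

\begin{lemma}\label{lem:opt}
Let $|f|\le M$ and $\alpha>0$. Let $(J,u)$ be either $(\TV,u_\alpha)$ or $(J_w,u^h_\alpha)$, and put $g=(f-u)/\alpha$. Then $|u|\le M$, $\int_\Omega g=0$, and
\begin{equation}\label{eq:tube}
\int_S g\le J(\chi_S)
\end{equation}
for all measurable sets $S$, respectively all voxel sets $S$. Equality holds for $S=\{u>s\}$ and almost every $s$.
\end{lemma}
\begin{proof}
Truncation at $\pm M$ increases neither term of the functional. Since $J$ is sublinear, optimality means that $\int gv\le J(v)$ for all competitors $v$, with equality for $v=u$. Take $v=\pm1$ and $v=\chi_S$. The last claim follows from $J(u)=\int J(\chi_{\{u>s\}})\,ds$.
\end{proof}

\begin{remark}\label{rem:univ}
Universal minimality is not affected by the asymmetry of $w$. Suppose that $(f-v)/\alpha$ has mean zero and satisfies \eqref{eq:tube}. Then
\[
\int(v-s)_+\ge\int_{\{u>s\}}(f-s)-\alpha J(\chi_{\{u>s\}})=\int(u-s)_+
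\]
for almost every $s$. Hence $\int\varphi(u)\le\int\varphi(v)$ for every convex $\varphi$.
\end{remark}

\section{Phase fields on the graph}\label{sec:construction}
We identify functions on $\Omega$ with \emph{even} functions on the torus $\mathbb T=\R^d/(2\mathbb Z)^d$, that is, functions invariant under all coordinate reflections. Until Theorem \ref{thm:cuts}, perimeter $P(S)$ and volume $|S|$ are taken in $\mathbb T$. For even sets they are $2^d$ times the corresponding quantities in $\Omega$.

Fix $\sigma\in(0,1/10)$. For a large integer $N$ put
\[
\e=2^{-N},\qquad \e_k=2^k\e^2\quad(0\le k\le N),\qquad R=\lceil\e^{-\sigma}\rceil,\qquad\omega=\e^{1-\sigma}.
\]
Thus $\e_0=\e^2$ and $\e_N=\e$. A \emph{$k$-cube} is a closed cube $Q$ of the grid $\e_k\mathbb Z^d$, and $\lambda Q$ is its concentric dilate. The letters $c,C$ denote positive constants depending only on $d$, $\sigma$ and the functions $\eta,\Theta$ fixed below.

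\subsection{The energy}
Let $\eta$ be a smooth radial probability density which is positive exactly on the open unit ball, and let $\eta_t=t^{-d}\eta(\cdot/t)$. Fix $\rho\ge40\sqrt d$ so large that the one-dimensional marginal $G$ of $\eta_\rho$ is at most $1/8$. Put $G_k=\eta_{\rho\e_k}$. Let $\Theta\in C^\infty(\R)$ vanish on $(-\infty,-1]$, with $\Theta'>0$ on $(-1,1)$ and $\Theta(s)+\Theta(-s)=1$.

We choose the potentials so that $\Theta$ is an exact planar profile. Let
\[
\kappa_1(s)=\int G(t)\Theta(2s+2t)\,dt,\qquad \kappa_2(s)=\int G(t)\Theta(s/2+t)\,dt,
\]
and define, for $a,b\in[0,1]$,
\[
U_i(a)=\int_0^a\kappa_i(\Theta^{-1}(t))\,dt,\qquad W_i(a)=U_i(a)-\frac{a^2}2,
\]
\[
\Phi(a,b)=U_1(a)+U_2(b)-ab=\tfrac12(a-b)^2+W_1(a)+W_2(b).
\]
We have $\kappa_i(s)+\kappa_i(-s)=1$ and $0\le\kappa_i'\le1/8$. Hence $U_i'\ge3/8$ and $W_i(a)=W_i(1-a)\ge\frac18\min(a,1-a)$. It follows that
\begin{equation}\label{eq:Phi}
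\Phi(0,0)=0,\qquad\Phi(1-a,1-b)=\Phi(a,b)\ge\tfrac18\big(a(1-b)+b(1-a)\big).
\end{equation}

Let $Z_k=\frac{\e_k}R(\mathbb Z+\frac12)^d\subset\mathbb T$, and let $\mu_k$ give mass $(\e_k/R)^d$ to each of its points. A pair $(x,x')\in Z_k\times Z_{k-1}$ is \emph{linked} if $|x-x'|<\rho\e_k$.

\begin{definition}
A \emph{field} is a family $y=(y_0,\dots,y_N)$ of functions $y_k:Z_k\to[0,1]$. It is \emph{admissible} if each $y_k$ is even and takes only the values $a_{k,i}=\Theta(2^{1-k}i-1)$, $0\le i\le2^k$. The \emph{energy} of a field is $\cE(y)=\sum_{k=1}^Nb_kB_k(y)+X(y)$, where
\begin{align*}
B_k(y)&=\frac1{\e_k}\iint G_k(x-x')\,\Phi\big(y_k(x),y_{k-1}(x')\big)\,d\mu_k(x)\,d\mu_{k-1}(x'),\\
X(y)&=\omega^2\sum_{k=1}^N\e_k^{d-1}\sum_{(x,x')\text{ linked}}\Xi\big(y_k(x),y_{k-1}(x')\big).
\end{align*}
Here $\Xi(a,b)=\mathbf 1_{\{a>0,\,b<1\}}+\mathbf 1_{\{b>0,\,a<1\}}$. The numbers $b_k$ are proportional to $4^k$ and normalized by
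\[
c_0\sum_{k=1}^Nb_k=1,\qquad c_0=\iint G(s-s')\,\Phi(\Theta(s),\Theta(2s'))\,ds\,ds'.
\]
\end{definition}

Note that $c\,\e_k^2/\e^2\le b_k\le C\e_k^2/\e^2$, and that $\Xi$ vanishes exactly at $(0,0)$ and $(1,1)$.

\subsection{Realization by nearest-neighbour weights}
\begin{proposition}\label{prop:wiring}
Let $d\ge3$, let $N$ be large and let $h\le\e^{2+16d\sigma}$. There are weights $w:E\to[0,\infty)$ and a partition of the voxels into clusters $K(k,x,i)$, where $0\le k\le N$, $x\in Z_k\cap\Omega$ and $1\le i\le2^k$, with the following properties.
\begin{enumerate}
\item $K(k,x,i)$ lies within distance $C\e_k$ of $x$. In each $k$-cube, the clusters of level $k$ have total volume at most $C\e^2\e_k^{d-1}$.
\item For admissible $y$, let $A(y)$ be the union of the clusters $K(k,x,i)$ with $a_{k,i}\le y_k(x)$. Then $J_w(\chi_{A(y)})=2^{-d}\cE(y)$. Every voxel set $A$ which is not of this form has $J_w(\chi_A)\ge n$.
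\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: an auxiliary graph.} Its nodes are the triples $(k,x,i)$, and $y$ selects those with $a_{k,i}\le y_k(x)$. An edge is paid for if its tail is selected and its head is not. Edges of weight $n$ from $(k,x,i+1)$ to $(k,x,i)$ charge exactly the selections that do not come from an admissible field.

Reflect both points of a linked pair into $\Omega$, which does not increase their distance, and write $a=y_k(x)$, $b=y_{k-1}(x')$. An edge from $(k,x,i)$ to $(k-1,x',i')$ whose weight is the area of
\[
\{(s,t)\in(a_{k,i-1},a_{k,i})\times(a_{k-1,i'-1},a_{k-1,i'}):t<s\},
\]
for all $i,i'$, produces the cost $\frac12(a-b)_+^2$. Edges from $(k,x,i)$ to $(k,x,i+1)$ of weight $W_1(a_{k,i})$ produce $W_1(a)$. A unit edge from $(k,x,1)$ to $(k-1,x',2^{k-1})$ produces $\mathbf 1_{\{a>0,\,b<1\}}$. The remaining terms of $\Phi$ and $\Xi$ are obtained by exchanging the two points. Multiplying by the coefficients in $2^{-d}\cE$ and adding, we get a graph with cut function $2^{-d}\cE$.

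\emph{Step 2: territories.} Call the $0$-cubes in $\Omega$ cells and index them by $z\in\{0,\dots,4^N-1\}^d$. The box of $(k,x,i)$ is the union of the $k$-cubes in $\Omega$ at $\ell^\infty$-distance at most $4\rho\e_k$ from $x$. Its territory consists of the cells $z$ of the box for which
\[
z\equiv(i,i,0,\dots,0)\pmod{2^k}
\]
holds in all coordinates but at most one. This is a face-connected grid of lines. The territories of level $0$ cover $\Omega$.

Nodes joined by an edge have a common cell. Indeed, let $(k,x,i)$ be the one of higher or equal level and let $i'$ be the last index of the other. The $k$-cube containing $x$ lies in both boxes, and its cell $z\equiv(i,i',0,\dots,0)$ lies in both territories.

If $z$ lies in the territory of $(k,x,i)$, then $i\equiv z_1$ or $i\equiv z_2$ modulo $2^k$. Each cell therefore lies in at most $q=CNR^d$ territories. Moreover, the territories of level $k$ cover at most $d4^k$ cells of a $k$-cube. Their volume there is at most $d\e_k^2\e_0^{d-2}\le d\e^2\e_k^{d-1}$, because $d\ge3$.

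\emph{Step 3: disjoint wires.} For each node and each cell of its territory choose a point in the concentric cell of half the side length. Do this successively, keeping distance at least $t\e_0$ from every affine subspace spanned by at most three earlier points whose cell indices differ from the current one by at most $5$ in each coordinate. Since $d\ge3$, the excluded volume is at most $Cq^3t\e_0^d$, so we may take $t=cq^{-3}$.

Join two points by a segment if they belong to the same node and to adjacent cells. For each pair of nodes joined in Step 1, also join their points in one common cell. Any four nearby points span a three-dimensional simplex of volume at least $(t\e_0)^3/6$, and any three span a triangle of area at least $(t\e_0)^2/2$. Hence segments without a common endpoint are $ct^3\e_0$ apart, and segments with a common endpoint form an angle of at least $ct^2$. Put a ball of radius $c't^3\e_0$, with $c'$ small, around each point. Distinct balls, a ball and a segment not ending at its centre, and the parts of distinct segments outside the balls are then at least $ct^5\e_0$ apart. For large $N$ this exceeds $10dh$.

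Give the voxels meeting a ball to its node. For each segment, take a shortest face-connected chain of voxels meeting it which joins the voxels of its two balls. Give the interior of this chain to the node of one endpoint. Finally, attach all remaining voxels by a breadth-first search from those already assigned. Every cell contains a ball, so each cluster stays within $C\e_0$ of its territory. This proves item 1. The clusters are connected, and clusters of joined nodes are adjacent.

Give weight $n$, in both directions, to all edges inside a cluster. For each pair of joined nodes, put their two directed weights on one pair of adjacent voxels from the two clusters. Give weight zero to all other edges. This proves item 2.
\end{proof}

\section{Comparison of graph cuts and perimeter}\label{sec:perimeter}
From now on $3\le d\le7$. For $L\ge1$ we call $F\subset\mathbb T$ an \emph{$L$-minimizer} if $P(F)\le P(S)+L|F\sym S|$ for all $S$. For every measurable $A$ the functional $P(F)+L|F\sym A|$ has a minimizer, and it is an $L$-minimizer.

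Throughout this section $N$ is assumed to be large in terms of $L$. It is essential that \emph{the constants $c,C$ do not depend on $L$}.

\subsection{Smooth sets}\label{sec:smooth}
Let $\sd_S$ be the signed distance to $\partial S$, positive in $S$. We associate with $S$ the field
\[
y^S_k=\Theta(\sd_S/\e_k).
\]
It is $0$ for the empty set and $1$ for the whole space. The two lemmas of this subsection are proved in the appendix.

\begin{lemma}\label{lem:smooth}
Let $F$ be an $L$-minimizer. The set $\tF=\{\eta_\e*\chi_F>1/2\}$ is smooth and has the following properties, with $r=c/L$.
\begin{enumerate}
\item $|F\sym\tF|\le\omega^2$ and $P(\tF)\le CL$.
\item In each ball of radius $10r$ centred on $\partial\tF$, it is the subgraph of a function of slope at most $1$, in suitable orthonormal coordinates.
\item Its mean curvature is bounded by $CL$ and its second fundamental form by $\omega/\e$. Within distance $10\rho\e$ of $\partial\tF$ we have $|D^m\sd_{\tF}|\le C_m\e^{1-m}$ for all $m\ge1$.
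\end{enumerate}
\end{lemma}

Let $(x_j)_{j\ge1}$ be a maximal $r/2$-separated subset of $\partial\tF$. Choose a smooth partition of unity $(\zeta_j)_{j\ge0}$ on $\mathbb T$ such that each $\sqrt{\zeta_j}$ is $CL$-Lipschitz, $\zeta_0$ vanishes within distance $r/2$ of $\partial\tF$, and $\zeta_j$ is supported in $B(x_j,2r)$ for $j\ge1$. The balls $B(x_j,3r)$ have bounded overlap.

For $j\ge1$ let $F_j^\tau$, $\tau\in\R$, be the subgraph from item 2 at $x_j$, translated vertically by $\tau$. We call these sets \emph{leaves} and use them only in $B(x_j,3r)$. Let $\nu_j(x)$ be the outer unit normal of the leaf whose boundary contains $x$, so that $\dv\nu_j$ is its mean curvature. Put $\nu_0=0$ and $\xi=\sum_j\zeta_j\nu_j$. Then
\begin{equation}\label{eq:xi}
|\xi|\le1,\qquad|\dv\xi|\le CL,\qquad\int_{\tF}\dv\xi=P(\tF).
\end{equation}
Together with $P(F)\ge\int_F\dv\xi$ and the minimality of $F$, this gives
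\begin{equation}\label{eq:PP}
|P(F)-P(\tF)|\le CL\omega^2.
\end{equation}

\begin{lemma}\label{lem:consistent}
Let $1\le k\le N$.
\begin{enumerate}
\item $|B_k(y^{\tF})-c_0P(\tF)|\le CL\omega^2$.
\item Let $y$ be the field of a leaf $F_j^\tau$. At points $x\in Z_k$, respectively $x'\in Z_{k-1}$, of $B(x_j,2r)$ we have
\begin{align*}
\Big|\int G_k(x-x')\big[U_1'(y_k(x))-y_{k-1}(x')\big]d\mu_{k-1}(x')\Big|&\le CL\e_k&&\text{if }0<y_k(x)<1,\\
\Big|\int G_k(x-x')\big[U_2'(y_{k-1}(x'))-y_k(x)\big]d\mu_k(x)\Big|&\le CL\e_k&&\text{if }0<y_{k-1}(x')<1.
\end{align*}
\end{enumerate}
\end{lemma}

\subsection{The upper bound}
\begin{proposition}\label{prop:upper}
Let $\Lambda\ge1$ and let $N$ be large in terms of $\Lambda$. For every even set $S$ there is an admissible field $y$ with
\[
\cE(y)+\Lambda|A(y)\sym S|\le P(S)+C\Lambda^2NR^{2d}\omega^2.
\]
\end{proposition}
\begin{proof}
Let $F$ minimize $P(F)+\Lambda|F\sym S|$. The minimum is at most $P(S)$. By submodularity the union of the reflections of $F$ is again a minimizer, so we may assume that $F$, and hence $\tF$, is even.

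Round each value $y^{\tF}_k(x)$, $x\in Z_k\cap\Omega$, to one of the two neighbouring admissible values, independently and without bias, and extend evenly. The products $ab$ in $\Phi$ keep their expectation. Between neighbouring admissible values both the argument and $U_i'$ vary by at most $C2^{-k}$, so the expectation of $U_i$ increases by at most $C4^{-k}$. Only points within $\e_k$ of $\partial\tF$ are affected, and they have $\mu_k$-measure at most $C\Lambda\e_k$. Since $\sum_kb_k4^{-k}\le CN\e^2$, Lemma \ref{lem:consistent} shows that some outcome $y$ satisfies
\[
\sum_kb_kB_k(y)\le P(\tF)+C\Lambda N\omega^2.
\]
At level $k$, all pairs contributing to $X(y)$ and all parts of clusters contributing to $A(y)\sym\tF$ lie within $C\e_k$ of $\partial\tF$. This neighbourhood meets at most $C\Lambda\e_k^{1-d}$ of the $k$-cubes. Hence $X(y)\le C\Lambda NR^{2d}\omega^2$ and, by Proposition \ref{prop:wiring}, $|A(y)\sym\tF|\le C\Lambda N\e^2$. Now use $|F\sym\tF|\le\omega^2$ and \eqref{eq:PP}.
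\end{proof}

\subsection{The lower bound}
Fix an admissible field $y$, put $A=A(y)$, and let $F$ be any $L$-minimizer. We use the objects of Section \ref{sec:smooth} to measure how far $y$ is from following the leaves.

Let $j\ge1$ and let $(x,x')\in Z_k\times Z_{k-1}$ be a linked pair in $B(x_j,3r)$. Let $a(\tau)$ and $b(\tau)$ be the values at $x$ and $x'$ of the field of $F_j^\tau$. Both increase continuously from $0$ to $1$, and strictly so while they lie in $(0,1)$. Thus $\hat b(a(\tau))=b(\tau)$ and $\hat a(b(\tau))=a(\tau)$ define nondecreasing functions on $(0,1)$. Put
\[
T^j_{x,x'}(a,b)=\int_0^a\hat b+\int_0^b\hat a-ab.
\]
By the product rule this vanishes at $(a(\tau),b(\tau))$. The two integrals are convex functions with subgradients $b(\tau)$ and $a(\tau)$ there. Therefore
\begin{equation}\label{eq:young}
T^j_{x,x'}(a,b)\ge(a-a(\tau))(b(\tau)-b)\qquad\text{for all }\tau.
\end{equation}
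In particular $0\le T^j\le2$. We also set $T^0=\Phi$. Abbreviating $T^j=T^j_{x,x'}(y_k(x),y_{k-1}(x'))$, we define the \emph{deficits}
\[
D_k(y)=\frac1{\e_k}\iint G_k(x-x')\sum_{j\ge0}\zeta_j(x)\,T^j\,d\mu_k\,d\mu_{k-1},\qquad\cD=\sum_kb_kD_k(y)+X(y).
\]

\begin{lemma}\label{lem:calib}
We have
\[
\cE(y)\ge P(\tF)+\cD-CL\max_l\|y_l-y_l^{\tF}\|_{L^1(\mu_l)}-CL\omega^2.
\]
\end{lemma}
\begin{proof}
For $j\ge1$,
\[
\Phi(a,b)-T^j_{x,x'}(a,b)=\int_0^a(U_1'-\hat b)+\int_0^b(U_2'-\hat a).
\]
Hence $B_k-D_k$, considered on all fields, is a sum of functions of one variable each. For each $j$, a value $y_k(x)\in(0,1)$ determines one leaf, and $\hat b(y_k(x))$ is the field of this leaf at $x'$ for all linked $x'$. By Lemma \ref{lem:consistent} the derivative of $B_k-D_k$ with respect to $y_k(x)$ is bounded by $CL\mu_k(\{x\})$. The same argument applies to $y_{k-1}(x')$ after $\zeta_j(x)$ has been replaced by $\zeta_j(x')$. The replacement gives an error of the same order, since $\sum_j|\zeta_j(x)-\zeta_j(x')|\le CL\e_k$.

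Thus $B_k-D_k$ is $CL$-Lipschitz on $L^1(\mu_k)\times L^1(\mu_{k-1})$. Moreover $D_k(y^{\tF})=0$, because $\tF$ is locally the leaf $F_j^0$ and $\zeta_0$ vanishes near its boundary. Compare $y$ with $y^{\tF}$, apply item 1 of Lemma \ref{lem:consistent}, and sum with the weights $b_k$.
\end{proof}

Next we show that a small deficit forces $y$ to be nearly planar. For a $k$-cube $Q$, $k\ge1$, and each $j$ such that $\zeta_j$ does not vanish identically on $20Q$, put
\[
\delta_j(Q)^2=\omega^2+\e_k^{-2d}\iint_{20Q\times20Q}T^j\,d\mu_k\,d\mu_{k-1}.
\]
By the choice of $\rho$, all these pairs are linked and have $G_k(x-x')\ge c\e_k^{-d}$.

\begin{lemma}\label{lem:flat}
There is a set $H$ such that
\[
\int_{7Q}|y_l-y_l^H|\,d\mu_l\le C\delta_j(Q)\,\e_k^d\qquad\text{for }l=k-1,k.
\]
If $j\ge1$, then $H$ is a half-space whose outer normal is the value of $\nu_j$ at the centre of $Q$. If $j=0$, then $H$ is empty or the whole space.
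\end{lemma}
\begin{proof}
Write $\delta=\delta_j(Q)$ and normalize all integrals by $\e_k^{-d}$. If $j=0$, then by \eqref{eq:Phi} the means $\bar a,\bar b$ of $y_k,y_{k-1}$ over $20Q$ satisfy $\bar a(1-\bar b)+\bar b(1-\bar a)\le C\delta^2$. So both are within $C\delta$ of $0$, or both are within $C\delta$ of $1$.

Let $j\ge1$, let $y^\tau$ be the field of $F_j^\tau$, and set
\[
m_l^+(\tau)=\int_{20Q}(y_l-y_l^\tau)_+\,d\mu_l,\qquad m_l^-(\tau)=\int_{20Q}(y_l^\tau-y_l)_+\,d\mu_l.
\]
From \eqref{eq:young} and $T^j\ge0$ we get $m_k^+m_{k-1}^-+m_k^-m_{k-1}^+\le\delta^2$ for every $\tau$. These functions are continuous, $m_l^+$ vanishes for large $\tau$, and $m_l^-$ vanishes for large $-\tau$. Hence there are $\tau_1,\tau_2$ with
\begin{equation}\label{eq:taus}
m_k^+(\tau_1)=m_{k-1}^-(\tau_1)\le\delta,\qquad m_k^-(\tau_2)=m_{k-1}^+(\tau_2)\le\delta.
\end{equation}
It follows that $\int_{20Q}|y_l^{\tau_1}-y_l^{\tau_2}|\,d\mu_l\le2\delta$ for one of the two levels, namely $l=k$ if $\tau_1\le\tau_2$ and $l=k-1$ otherwise.

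We always have $0\le\partial_\tau y_l^\tau\le C/\e_k$. If this derivative is nonzero somewhere in $7Q$ for either level, then $\partial F_j^\tau$ contains a point of $9Q$. In the ball of radius $\e_k/4$ about that point, $\partial_\tau y^\tau_l\ge c/\e_k$ for both levels. Integrating in $\tau$ we obtain
\[
\int_{7Q}|y_l^{\tau_1}-y_l^{\tau_2}|\,d\mu_l\le C\delta\qquad\text{for both }l=k-1,k.
\]
With \eqref{eq:taus} this gives $\int_{7Q}|y_l-y_l^{\tau_1}|\,d\mu_l\le C\delta$. Finally, replace $F_j^{\tau_1}$ by its tangent half-space on the vertical line through the centre of $Q$. By Lemma \ref{lem:smooth} this changes its field on $7Q$ by at most $C\omega\le C\delta$.
\end{proof}

\begin{lemma}\label{lem:recon}
\leavevmode
\begin{enumerate}
\item $\|y_l-y_l^{\tF}\|_{L^1(\mu_l)}\le C\big(|A\sym\tF|+\e^\sigma\cD+L\omega^2\big)$ for $0\le l\le N$.
\item There is a set $A^*$ with $|A\sym A^*|\le C\e^\sigma\cD$ and $P(A^*)\le\int_{A^*}\dv\xi+C\cD$.
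\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: summing the local errors.} Call a $k$-cube $Q$, $k\ge1$, \emph{pure} if on $20Q$ the functions $y_k$ and $y_{k-1}$ are both identically $0$ or both identically $1$. Otherwise call it \emph{mixed}. Let $s_k$ be $\e_k^{d-1}$ times the number of mixed $k$-cubes. If $Q$ is mixed, then $20Q$ contains a linked pair with $\Xi\ge1$. Hence
\begin{equation}\label{eq:count}
\omega^2\sum_ks_k\le CX(y)\le C\cD.
\end{equation}
Put $\delta(Q)=0$ for pure cubes and
\[
\delta(Q)^2=\sum_j\big(\max_{20Q}\zeta_j\big)\,\delta_j(Q)^2\ge\min_j\delta_j(Q)^2
\]
for mixed ones. The sum has boundedly many terms. As $\sqrt{\zeta_j}$ is $CL$-Lipschitz and $N$ is large, $\max_{20Q}\zeta_j\le2\min_{20Q}\zeta_j+\omega^2$. Summing over the $k$-cubes gives
\[
\Delta_k:=\e_k^{d-1}\sum_Q\delta(Q)^2\le CD_k(y)+C\omega^2s_k,
\]
and so $\sum_kb_k\Delta_k\le C\cD$. By the Cauchy-Schwarz inequality, $\e_k\le C\e\sqrt{b_k}$ and \eqref{eq:count},
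\begin{equation}\label{eq:sum}
\sum_k\sum_Q\e_k^d\,\delta(Q)\le\sum_k\e_k\sqrt{\Delta_ks_k}\le C\frac\e\omega\cD=C\e^\sigma\cD.
\end{equation}

\emph{Step 2: a set for each level.} Define
\[
Y_l(z)=\int\eta_{\e_l}(z-x)\,y_l(x)\,d\mu_l(x),\qquad A_l=\{Y_l>1/2\}.
\]
Let $\Psi$ be the convolution of $\Theta$ with the marginal of $\eta$. It is nondecreasing, with $\Psi(0)=1/2$ and $\Psi'(0)>0$. Lemma \ref{lem:flat} and the quadrature estimate \eqref{eq:quad} show that, for $l=k-1,k$,
\begin{equation}\label{eq:C1}
\big|Y_l-\Psi(\sd_H/\e_l)\big|+\e_l\big|\nabla\big(Y_l-\Psi(\sd_H/\e_l)\big)\big|\le C\delta_j(Q)\quad\text{on }5Q.
\end{equation}
For mixed $Q$ take the index $j$ with the smallest $\delta_j(Q)$. We obtain a set $H=H_Q$ with
\begin{equation}\label{eq:HQ}
\int_Q|y_l-y_l^H|\,d\mu_l+|(A_l\sym H)\cap5Q|\le C\delta(Q)\e_k^d,\qquad l=k-1,k.
\end{equation}
For pure $Q$ this holds with $H$ empty or the whole space. By \eqref{eq:sum} it follows that $\sum_k|A_k\sym A_{k-1}|\le C\e^\sigma\cD$.

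Consider a point in a cluster of level $l$ and let $k=\max(l,1)$. Adjacent pure cubes carry the same value. By Proposition \ref{prop:wiring}, $\chi_A$ and $\chi_{A_l}$ therefore agree at the point unless there is a mixed $k$-cube within distance $C\e_k$. By the same proposition, the exceptional points of level $l$ have volume at most $C\e^2s_k$. The clusters partition the domain, so
\begin{equation}\label{eq:AAl}
|A\sym A_l|\le\sum_k|A_k\sym A_{k-1}|+C\e^2\sum_ks_k\le C\e^\sigma\cD\qquad\text{for every }l.
\end{equation}

\emph{Step 3: proof of item 1.} Choose $k\ge1$ with $l\in\{k-1,k\}$. If each of $H,H'$ is a half-space, empty or the whole space, then
\[
\sup_Q|y_l^H-y_l^{H'}|\le C\e_k^{-d}|(H\sym H')\cap5Q|.
\]
Indeed, if neither boundary meets $3Q$, both fields are constant on $Q$. If one does, the volume on the right controls the differences of the normals and of the offsets, unless it is of order $\e_k^d$, in which case there is nothing to prove. We may replace $H'$ by $\tF$ if we add $C\omega$ for those cubes for which $5Q$ meets $\partial\tF$. There are at most $CL\e_k^{1-d}$ of them. Taking $H=H_Q$ and summing, we get from \eqref{eq:HQ} and \eqref{eq:sum}
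\[
\|y_l-y_l^{\tF}\|_{L^1(\mu_l)}\le C\big(|A_l\sym\tF|+\e^\sigma\cD+L\omega\e\big).
\]
Now use \eqref{eq:AAl}.

\emph{Step 4: proof of item 2.} Let $\delta_*>0$ be a small constant, and let $A^*$ be the union of $A_N$ and all $N$-cubes with $\delta(Q)\ge\delta_*$. Since $b_N\ge c$, these cubes have total boundary area at most $C\Delta_N\le C\cD$ and total volume at most $C\e\cD$. With \eqref{eq:AAl} this gives the bound on $|A\sym A^*|$.

Pure cubes do not meet $\partial A_N$. Let $Q$ be mixed with $\delta(Q)<\delta_*$. By \eqref{eq:C1}, $\partial A_N\cap Q$ is part of a smooth graph and has area at most $C\e^{d-1}$. Its outer normal $\nu$ satisfies
\[
1-\nu_j\cdot\nu\le C\delta_j(Q)^2
\]
for every $j$ occurring in $\delta(Q)$. This is trivial if $\delta_j(Q)\ge\delta_*$. Otherwise \eqref{eq:C1} gives $|\nu-\nu_j|\le C\delta_j(Q)$ if $j\ge1$, since $\nu_j$ varies by at most $C\omega$ on $Q$, and it gives $\partial A_N\cap Q=\emptyset$ if $j=0$. Consequently $1-\xi\cdot\nu=\sum_j\zeta_j(1-\nu_j\cdot\nu)\le C\delta(Q)^2$. Summing over all cubes,
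\[
P(A^*)-\int_{A^*}\dv\xi=\int_{\partial^*A^*}(1-\xi\cdot\nu)\le C\Delta_N\le C\cD.\qedhere
\]
\end{proof}

The constants in these lemmas are not sharp. A suitable choice of $L$ nevertheless yields a bound with leading constant one.

\begin{proposition}\label{prop:lower}
Let $\Lambda\ge1$ and let $N$ be large in terms of $\Lambda$. Every admissible field $y$ satisfies
\[
\min_S\big(P(S)+\Lambda|S\sym A(y)|\big)\le\cE(y)+C\Lambda^2\omega^2.
\]
\end{proposition}
\begin{proof}
Let $p(L)=\min_S(P(S)+L|S\sym A|)$, a nondecreasing function of $L$. Put $\Lambda'=2^I\Lambda$, where the integer $I$ is chosen below. For $L\in[\Lambda,\Lambda']$ let $F$ attain $p(L)$, and put $m=|F\sym A|$.

Insert item 1 of Lemma \ref{lem:recon} into Lemma \ref{lem:calib}. For large $N$ the term $CL\e^\sigma\cD$ is at most $\cD/2$. With \eqref{eq:PP} we find
\[
\tfrac12\cD\le\cE(y)-P(F)+CLm+CL^2\omega^2.
\]
Item 2 of Lemma \ref{lem:recon} and \eqref{eq:xi} give, once $\Lambda'\e^\sigma\le1$,
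\[
p(\Lambda')\le P(A^*)+\Lambda'|A\sym A^*|\le P(F)+CLm+C\cD+CL\omega^2.
\]
Hence there is a constant $C_1\ge1$ with
\[
p(\Lambda')\le C_1\cE(y)-(C_1-1)P(F)+CLm+CL^2\omega^2.
\]
Since $P(F)=p(L)-Lm\ge p(\Lambda)-Lm$, we arrive at
\begin{equation}\label{eq:pigeon}
p(\Lambda')-p(\Lambda)\le C_1\big(\cE(y)-p(\Lambda)\big)+C_2Lm+CL^2\omega^2.
\end{equation}
The constants do not depend on $L$ or $I$, so we may fix $I=\lceil2C_2\rceil$. Among $L=2\Lambda,4\Lambda,\dots,2^I\Lambda$ there is one with
\[
p(L)-p(L/2)\le\big(p(\Lambda')-p(\Lambda)\big)/I.
\]
Testing $p(L/2)$ with $F$ gives $Lm\le2(p(L)-p(L/2))$. Thus $C_2Lm\le p(\Lambda')-p(\Lambda)$ for this $L$, and \eqref{eq:pigeon} reduces to $p(\Lambda)\le\cE(y)+C\Lambda^2\omega^2$.
\end{proof}

We now return to $\Omega$.

\begin{theorem}\label{thm:cuts}
Let $3\le d\le7$ and $0<\gamma<1$. For every $h=1/n$ there are weights $w:E\to[0,\infty)$, depending only on $d,\gamma,n$, such that the following holds for every $\Lambda\ge1$ with a constant $C_\Lambda=C(d,\gamma,\Lambda)$.
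\begin{enumerate}
\item For every measurable $S\subset\Omega$ there is a voxel set $A$ with
\[
J_w(\chi_A)+\Lambda|A\sym S|\le P(S;\Omega)+C_\Lambda h^{1-\gamma}.
\]
\item For every voxel set $A$ there is a measurable $S\subset\Omega$ with
\[
P(S;\Omega)+\Lambda|A\sym S|\le J_w(\chi_A)+C_\Lambda h^{1-\gamma}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $\sigma$ so small that $2-(2d+3)\sigma\ge(1-\gamma)(2+16d\sigma)$. Let $N$ be the largest integer with $h\le\e^{2+16d\sigma}$. Take the weights of Proposition \ref{prop:wiring}, or $w=0$ if $N$ is too small for that proposition. Then
\[
NR^{2d}\omega^2\le C\e^{2-(2d+3)\sigma}\le Ch^{1-\gamma}.
\]
Choosing the empty set makes either left-hand side at most $\Lambda$. After enlarging $C_\Lambda$ we may therefore assume that $n$ is large in terms of $\Lambda$. Item 1 is then Proposition \ref{prop:upper}, divided by $2^d$. In item 2 the empty set works if $J_w(\chi_A)\ge n\ge\Lambda$. Otherwise $A=A(y)$ for an admissible $y$. We then restrict the set given by Proposition \ref{prop:lower} to the best of the $2^d$ copies of $\Omega$ in $\mathbb T$.
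\end{proof}

\section{Comparison of the ROF minimizers}\label{sec:rof}
\begin{theorem}\label{thm:rof}
Let $3\le d\le7$ and $0<\gamma<1$, and let $w$ be as in Theorem \ref{thm:cuts}. For all $\alpha,M>0$ there is a constant $C=C(d,\gamma,\alpha,M)$ such that, for every $h=1/n$ and every measurable $f$ with $|f|\le M$,
\begin{equation}\label{eq:main}
\|u_\alpha-u^h_\alpha\|_{L^2(\Omega)}^2\le Ch^{1-\gamma}.
\end{equation}
Moreover, every convex $\varphi:\R\to\R$ satisfies
\begin{equation}\label{eq:phi}
\Big|\int_\Omega\varphi(u_\alpha)-\int_\Omega\varphi(u^h_\alpha)\Big|\le C\operatorname{Lip}\big(\varphi|_{[-M,M]}\big)\,h^{1-\gamma}.
\end{equation}
\end{theorem}
\begin{proof}
Write $u=u_\alpha$, $v=u_\alpha^h$, $g=(f-u)/\alpha$ and $g_h=(f-v)/\alpha$. Both $g$ and $g_h$ are bounded by $\Lambda=\max(1,2M/\alpha)$. Put $\delta=C_\Lambda h^{1-\gamma}$.

Let $S=\{u>s\}$ and take $A$ from item 1 of Theorem \ref{thm:cuts}. For almost every $s$, Lemma \ref{lem:opt} gives
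\[
\int_Sg_h\le J_w(\chi_A)+\Lambda|A\sym S|\le P(S;\Omega)+\delta=\int_Sg+\delta.
\]
Item 2 gives the corresponding inequality for $\{v>s\}$. Thus
\begin{equation}\label{eq:levels}
\int_{\{u>s\}}(u-v)\le\alpha\delta,\qquad\int_{\{v>s\}}(v-u)\le\alpha\delta.
\end{equation}
Adding these and integrating over $s\in(-M,M)$ yields $\|u-v\|_{L^2}^2\le4M\alpha\delta$.

By convexity of $t\mapsto(t-s)_+$, \eqref{eq:levels} also implies $|\int(u-s)_+-\int(v-s)_+|\le\alpha\delta$. By continuity this holds for all $s$. On $[-M,M]$ the function $\varphi$ is the sum of an affine function and $\int_{(-M,M)}(\cdot-s)_+\,d\varphi'(s)$. Since $u$ and $v$ have the same mean, \eqref{eq:phi} follows.
\end{proof}

\begin{remark}
\leavevmode
\begin{enumerate}
\item The exponent in \eqref{eq:main} cannot exceed $1$, whatever the weights. Let $\alpha\le1/12$ and $f=\chi_{\{x_1<a\}}$, where $a\in[1/3,2/3]$ is the midpoint of a layer of voxels. Then $u_\alpha$ takes the values $1-\alpha/a$ and $\alpha/(1-a)$ on the two sides. Its jump is at least $1/2$, so its squared distance from every voxel function is at least $h/16$.
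\item In both models the minimal energy is $\frac12\|f\|_{L^2}^2-\frac12\|u\|_{L^2}^2$, with $u$ the minimizer. By \eqref{eq:phi} the two minimal energies differ by $O(h^{1-\gamma})$.
\item Since $t_+=(|t|+t)/2$, we can write $J_w(u)=J_{\bar w}(u)+\int_\Omega f_0u$, with symmetric weights $\bar w$ and a voxel function $f_0$ depending only on $w$. So $u_\alpha^h$ also solves the weighted version of the symmetric model of \cite{KSS}, for the datum $f-\alpha f_0$.
\end{enumerate}
\end{remark}

\section{Conclusion}
In dimensions three to seven, the isotropic ROF model with bounded data can be approximated on the nearest-neighbour graph at any rate below the best one allowed by the voxels. The approximations are universally minimal, and the corresponding minimal values converge at almost first order.

The result is one of existence. The weights are directed, depend on $h$ and vary over many orders of magnitude, and we make no claim that the constants are practical. The restriction $d\ge3$ comes from Proposition \ref{prop:wiring}, and the restriction $d\le7$ from the regularity of minimal surfaces in Lemma \ref{lem:smooth}. We do not know whether the same rate holds for $d\ge8$, or whether in dimension three it can be reached with symmetric weights and an unmodified datum.

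\appendix
\section{Appendix: computations for smooth sets}

\subsubsection*{Proof of Lemma \ref{lem:smooth}}
We use the following form of the regularity theorem for almost minimizers. For $d\le7$ there is $r_0=r_0(d)>0$ such that, in every ball of radius $r_0/L$ centred on its boundary, an $L$-minimizer is the subgraph of a $C^{1,1/4}$ function $\psi$ with $|\nabla\psi|\le1/2$, with uniform bounds. This follows from compactness, the small-excess theorem and the fact that entire minimizers are half-spaces, see \cite[Chaps.~21, 26, 28]{Mag}. The first variation gives
\begin{equation}\label{eq:weak}
\Big|\int\frac{\nabla\psi\cdot\nabla\vartheta}{\sqrt{1+|\nabla\psi|^2}}\Big|\le L\int|\vartheta|\qquad\text{for }\vartheta\in C^1_c.
\end{equation}
By interior $W^{2,p}$ estimates \cite[Chaps.~8, 9]{GT}, the normal is H\"older continuous with any exponent $\beta<1$, with a bound depending only on $d,L,\beta$. Take $\beta=1-\sigma/2$. Then the normal oscillates by at most $\theta=C(L)\e^\beta$ on balls of radius $100\rho\e$. As $N\to\infty$, we have $\theta/\omega\to0$ and $\theta^2/\e\to0$.

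On such a ball about a boundary point, $F$ differs from a half-space $H$ by volume at most $C\theta\e^d$. So $Y=\eta_\e*\chi_F$ satisfies $|D^m(Y-\eta_\e*\chi_H)|\le C_m\theta\e^{-m}$ for all $m\ge0$ on the ball of half the radius. By the implicit function theorem, $\{Y=1/2\}$ is a smooth hypersurface within distance $C\theta\e$ of $\partial F$. Its normal is within $C\theta$ of that of $\partial F$, and its second fundamental form is at most $C\theta/\e$. After dilation by $1/\e$ it is locally a graph with derivatives of every order bounded independently of $L$. Comparison with the empty set gives $P(F)\le2^dL$. This proves all assertions except the bound on the mean curvature.

At $x\in\partial\tF$ choose coordinates whose last axis is the outer normal. Nearby, $F$ is the subgraph of a function $\psi$ with $|\nabla\psi|\le C\theta$. Let primes refer to the first $d-1$ coordinates and put $\vartheta(z)=\eta_\e(x'-z,x_d-\psi(z))$. With the derivatives of $\eta_\e$ evaluated at the same argument,
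\[
\Delta'Y(x)=\int\nabla'\eta_\e\cdot\nabla\psi\,dz=-\int\nabla\vartheta\cdot\nabla\psi\,dz-\int\partial_d\eta_\e\,|\nabla\psi|^2\,dz.
\]
By \eqref{eq:weak}, $|\Delta'Y(x)|\le CL/\e+C\theta^2/\e^2$. The mean curvature has modulus $|\Delta'Y(x)|/|\partial_dY(x)|$, and $|\partial_dY(x)|\ge c/\e$. It is thus bounded by $CL+C\theta^2/\e\le CL$. \qed

\subsubsection*{Proof of Lemma \ref{lem:consistent}}
Let $\vartheta$ be supported in a ball of radius $C\e_l$ and satisfy $|D^m\vartheta|\le C_m\e_l^{-m}$ for all $m\ge0$. Poisson's summation formula, with a fixed $m>\max(d,3/\sigma)$, gives for large $N$
\begin{equation}\label{eq:quad}
\Big|\int\vartheta\,d\mu_l-\int\vartheta\,dx\Big|\le CR^{-m}\e_l^d\le\e^3\e_l^d.
\end{equation}
The function $\phi(s,s')=\Phi(\Theta(s),\Theta(2s'))$ is smooth, since $(U_i\circ\Theta)'=\kappa_i\Theta'$. By Lemma \ref{lem:smooth} and a partition of unity at scale $\e_k$, we may replace $\mu_k$ and $\mu_{k-1}$ by Lebesgue measure. The error is at most $CL\e^3$ in item 1 and at most $C\e^3\le\e_k$ in item 2.

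Let $S$ be $\tF$ or a leaf, and let $p\in\partial S$. Take coordinates centred at $p$ whose last axis is the inner normal, so that locally $S=\{v_d>\psi(v')\}$. Put $\theta_k=\omega\e_k/\e$, and note that $\theta_k\le\omega$ and $\theta_k^2\le\e_k$. For $|v'|\le C\e_k$, Lemma \ref{lem:smooth} gives
\[
|\psi|\le C\theta_k\e_k,\qquad|\nabla\psi|\le C\theta_k,\qquad|\Delta\psi|\le CL+C\omega^3/\e\le CL.
\]
For $x=(0,t)$ with $|t|\le(\rho+2)\e_k$ and for $|v|\le\rho\e_k$ we therefore have $\sd_S(x)=t$ and
\begin{equation}\label{eq:sd}
\sd_S(x+v)=t+v_d-\psi(v')+O(\theta_k^2\e_k).
\end{equation}

\emph{Item 1.} Only such points $x$ contribute to $B_k(y^{\tF})$. In the tubular coordinates $(p,t)$ the volume element is $1+t\lambda(p)+O(\theta_k^2)$, with $|t\lambda(p)|\le C\theta_k$. By \eqref{eq:sd}, the integrand is $\e_k^{-1}G_k(v)$ times
\[
\phi+t\lambda(p)\,\phi-\frac{\psi(v')}{\e_k}\,\partial_2\phi+O(\theta_k^2),
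\]
where $\phi$ and $\partial_2\phi$ are evaluated at $(t/\e_k,(t+v_d)/\e_k)$. Integrate over $(t,v)$. The first term gives $c_0$. By \eqref{eq:Phi}, $\phi$ is even, so the second and third terms are odd under $(t,v_d)\mapsto(-t,-v_d)$ and give zero. Integration over $p$ yields $B_k(y^{\tF})=(c_0+O(\omega^2))P(\tF)+O(L\e^3)$.

\emph{Item 2.} By \eqref{eq:sd},
\[
\int G_k(v)\,\Theta\Big(\frac{2\sd_S(x+v)}{\e_k}\Big)dv=\kappa_1\Big(\frac t{\e_k}\Big)-\frac2{\e_k}\int G_k(v)\,\Theta'\Big(\frac{2(t+v_d)}{\e_k}\Big)\psi(v')\,dv+O(\theta_k^2).
\]
The weight multiplying $\psi$ is radial in $v'$. Since $\psi(0)=0$ and $|\Delta\psi|\le CL$, the spherical means of $\psi$ are bounded by $CL\e_k^2$. The right-hand side is thus $\kappa_1(t/\e_k)+O(L\e_k)$. If $|t|<\e_k$, then $\kappa_1(t/\e_k)=U_1'(\Theta(t/\e_k))$, which proves the first inequality. For the second, the same expansion at the point $x'=(0,t)$ of $Z_{k-1}$ gives
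\[
\int G_k(v)\,\Theta\Big(\frac{\sd_S(x'+v)}{\e_k}\Big)dv=\kappa_2\Big(\frac t{\e_{k-1}}\Big)+O(L\e_k),
\]
and $\kappa_2(t/\e_{k-1})=U_2'(\Theta(t/\e_{k-1}))$ if $|t|<\e_{k-1}$. \qed

\end{document}
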